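# Global Convergence of Gaussian Mixture Variational Inference with a Learned Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inference with a uniform mixture of $N$ Gaussians whose means and common variance follow the gradient flow of the KL divergence to a target $\pi\propto e^{-V}$ on $\mathbb R^d$. The objective is not convex, and the available guarantees for general targets freeze the variance and stop at stationarity. We show that the flow with a learned variance is consistent for every smooth target satisfying a log-Sobolev inequality. From a random initialization, its final KL error tends to zero as $N$ grows, with no injected noise, annealing or choice of bandwidth. For large $N$, the worst-case time to reach relative Fisher information $\varepsilon$ is $\exp(\tilde\Theta(1/\varepsilon))$, and we prove both bounds. The main tool is an approximate conservation law: the flow can contract volume in parameter space only by shrinking the variance.

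## 1 Introduction

Bayesian inference requires approximating a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalizing constant is unknown. Variational inference (VI) does so by solving
$$\min_{q\in\mathcal Q}\ \mathrm{KL}(q|\pi)\tag{1}$$
over a tractable family $\mathcal Q$. When $\mathcal Q$ consists of Gaussians and $V$ is convex, gradient methods provably solve (1) (Lambert et al., 2022; Diao et al., 2023), but the solution is in general far from $\pi$. Gaussian mixtures remove this bias at the price of convexity. Whether their training dynamics actually approach $\pi$, once there are enough components, has remained open.

We answer this question for mixtures with equal weights and a common isotropic variance that is trained together with the means. Our first result (Theorem 5) is that the unmodified gradient flow reaches any prescribed accuracy when $N$ is large, unless it starts in a set of exponentially small volume. The target may be multimodal. The initial variance need not be small, so one initialization law serves for all accuracies. Our second result (Theorem 8) shows that the resulting bound on the time is optimal up to logarithmic factors in the exponent, even for strongly log-concave targets.

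The argument rests on the heat equation. Up to a self-interaction term, the Laplacian of the objective in the means is proportional to its derivative in the variance. The divergence of the flow is therefore almost a total time derivative, and the Jacobian of the flow is governed by the current variance. The variance cannot become small while the error is large. On the other hand, a mixture with large error, small gradient and non-negligible variance has most of its means near the zero set of an analytic function. Such configurations occupy too little volume to hold a typical trajectory.

Section 2 collects background, and Section 3 describes the algorithm and earlier work. Section 4 establishes three properties of the dynamics. Section 5 proves global convergence and Section 6 the lower bound. The longer proofs are in the appendix.

## 2 Preliminaries on Gaussian mixtures

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $B_r$ for the closed ball of radius $r$ around the origin of $\mathbb R^d$, and $\mathrm{Vol}$ for Lebesgue measure.

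### 2.1 The target distribution

Normalize $V$ so that $\pi=e^{-V}$, and translate so that $\pi$ has mean zero. The relative Fisher information is $I(q|\pi)=\int|\nabla\log(q/\pi)|^2\,dq$. We make two assumptions.

- **(A1)** $V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|_{op}\le L$.
- **(A2)** $\pi$ satisfies the log-Sobolev inequality $\mathrm{KL}(q|\pi)\le I(q|\pi)/(2\alpha)$ for some $\alpha>0$.

They hold, for instance, for every finite Gaussian mixture with a common covariance.

Assumption (A2) implies the Poincaré inequality, hence $\int|y|^2d\pi\le d/\alpha$. It also implies Talagrand's inequality (Otto and Villani, 2000):
$$W_2^2(q,\pi)\le \tfrac2\alpha\,\mathrm{KL}(q|\pi).\tag{2}$$
Since $\int\nabla V\,d\pi=0$, we have $|\nabla V(0)|\le L\sqrt{d/\alpha}$. Since $\pi(B_r)\in[\frac12,1]$ for $r^2=2d/\alpha$, the value $|V(0)|$ is bounded as well. Thus
$$|V(y)|\le C(d,L,\alpha)\,(1+|y|^2).\tag{3}$$

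### 2.2 The score of a mixture

For $\theta=(x_1,\dots,x_N,\sigma)\in\mathbb R^{Nd}\times(0,\infty)$, let $\varphi_i$ be the density of $\mathcal N(x_i,\sigma^2\mathrm{Id})$ and let $q=q_\theta=\frac1N\sum_i\varphi_i$. Take $J$ uniform on $\{1,\dots,N\}$ and an independent $Z\sim\mathcal N(0,\mathrm{Id})$, so that
$$Y=x_J+\sigma Z\sim q .$$
Given $Y=y$, the label $J$ equals $i$ with probability $r_i(y)=\varphi_i(y)/(Nq(y))$. We write $\mathbb E_i$ for expectation given $J=i$.

The function $\log q(y)+|y|^2/(2\sigma^2)$ is a cumulant generating function, up to a constant. With $\bar Z=\mathbb E[Z|Y]$, its derivatives at $Y$ give
$$\nabla\log q=-\frac{\bar Z}{\sigma},\qquad \nabla^2\log q=\frac{\mathrm{Cov}(Z|Y)-\mathrm{Id}}{\sigma^2},\qquad\nabla^3\log q=-\frac{\mathbb E[(Z-\bar Z)^{\otimes3}|Y]}{\sigma^3}.\tag{4}$$
By Jensen's inequality, uniformly in $N$ and in the means,
$$\mathbb E|\nabla^j\log q(Y)|^4\le C(d)\,\sigma^{-4j},\qquad j=1,2,3.\tag{5}$$

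## 3 Presentation of mixture variational inference

### 3.1 The gradient flow

The objective is $F(\theta)=\mathrm{KL}(q_\theta|\pi)$, a smooth function of $\theta$. For a fixed relative learning rate $\eta>0$, we study
$$\dot x_i=-N\nabla_{x_i}F,\qquad\dot\sigma=-\eta\,\partial_\sigma F.\tag{6}$$
For $\eta=1/d$ and $\eta=1/(2d)$, these are the small-step limits of the Bures and entropic mirror updates of Petit-Talamon et al. (2025), applied to a shared variance.

Put $h=\log(q/\pi)$ and $U(x)=\mathbb E\,h(x+\sigma Z)$. For a directional derivative $\partial$ in $\theta$,
$$\partial F=\int h\,\partial q,\qquad\partial^2F=\int h\,\partial^2q+\int\frac{(\partial q)^2}{q}.\tag{7}$$
The heat equation $\partial_\sigma q=\sigma\Delta q$ and integration by parts yield
$$g_i:=N\nabla_{x_i}F=\nabla U(x_i)=\mathbb E_i\nabla h(Y),\qquad\partial_\sigma F=\sigma D,\tag{8}$$
where
$$D=\mathbb E\,\Delta h(Y)=-\mathbb E[\nabla\log q(Y)\cdot\nabla h(Y)].\tag{9}$$

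We distinguish two measures of progress:
$$G^2=\frac1N\sum_i|g_i|^2,\qquad I=I(q_\theta|\pi)=\mathbb E|\nabla h(Y)|^2 .$$
The flow makes $G$ small, but it is $I$ that controls the error, through (A2). There are points with $G=0$ and $I>0$. For the solution $\theta_t$ of (6), define the hitting time
$$\tau_\varepsilon(\theta_0)=\inf\{t\ge0:\ I(q_{\theta_t}|\pi)\le\varepsilon\}.$$

### 3.2 Related work

Gershman et al. (2012) used uniform mixtures of isotropic Gaussians for VI. Lambert et al. (2022) derived a gradient flow for mixtures, with convergence guarantees in the case of one Gaussian. The closest analysis is that of Huix et al. (2024). For a frozen variance, they prove a descent lemma and an $O(1/n)$ bound on the average of $G^2$ over $n$ iterations. Separately, they bound the error of the global minimizer. These results do not say that the iterates approach that minimizer. Petit-Talamon et al. (2025) introduced algorithms with individual or shared learned variances and evaluated them experimentally. Che et al. (2026) prove convergence of another mixture scheme under a separation assumption, and Soletskyi et al. (2024) analyze mode collapse.

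For the likelihood objective, Zhou et al. (2025) prove global convergence of over-parameterized gradient EM when the target is a well-separated mixture. General results on noiseless mean-field training usually assume that the flow converges and then identify its limit (Chizat and Bach, 2018; Petit et al., 2026). We assume neither separation nor any property of the trajectory.

Several ingredients of our proof have precedents. Korba et al. (2020) bound the Hessian of the KL along kernel-smoothed directions, although it is unbounded in general, and Huix et al. (2024) carry this technique to mixtures. The remainder estimate in Proposition 2 is a bound of this kind for the trace. Splitting the divergence of a particle system into a main term and a self-interaction term is due to Banerjee et al. (2025); see also Balasubramanian (2026). Proposition 3 is a form of the flow interchange of Matthes et al. (2009). Panigrahy et al. (2018) used identities for the Laplacian to exclude stable equilibria in learning. Lemma 11 is a classical Remez-type estimate (see Brudnyi, 1999), and the covering bound in Lemma 12 goes back to Kolmogorov and Tikhomirov (1959). We prove both.

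## 4 Continuous-time dynamics of the mixture

Fix $B>1$ and consider initial conditions in
$$\Omega_N=\Big\{\theta:\ \frac1N\sum_i|x_i|^2\le B,\ \ \frac1B\le\sigma\le B\Big\}.$$
From now on, constants are positive and depend only on $(d,L,\alpha,\eta,B)$ unless indicated otherwise. The constants $C$ and $c$ may change from line to line. "Small $\varepsilon$" means that $\varepsilon$ is below such a constant. We write $\ell=\log(1/\varepsilon)$.

**Proposition 1 (dissipation).** There are constants $F_0,M\ge1$ such that $\Omega_N\subset K_N:=\{F\le F_0\}$ and
$$\frac1N\sum_i|x_i|^2+d\sigma^2\le M\quad\text{on }K_N.$$
The flow $\Phi_t$ of (6) exists for all $t\ge0$, and $\frac{d}{dt}F\le-G^2$. In particular, it maps the compact set $K_N$ into itself.

*Proof.* On $\Omega_N$, convexity of the KL and (3) give $F\le\frac1N\sum_i\mathrm{KL}(\varphi_i|\pi)\le F_0$. The moment bound follows from (2), because its left side equals $\mathbb E|Y|^2$.

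The differential entropy of $q$ is at most $\log N+d\log\sigma+C$. Together with the moment bound and (3), this keeps $\sigma$ away from zero on each sublevel set, for fixed $N$. All sublevel sets are therefore compact. Finally, $\frac d{dt}F=-G^2-\eta(\partial_\sigma F)^2$, so solutions stay in them. ∎

The next statement is the conservation law. Its remainder grows sublinearly in $N$.

**Proposition 2 (volume).** The Jacobian determinant of the flow is
$$\det\nabla\Phi_t(\theta_0)=\Big(\frac{\sigma_t}{\sigma_0}\Big)^{N/\eta}\exp\Big(-\int_0^t\mathcal R(\theta_s)\,ds\Big),\tag{10}$$
where $\mathcal R\le C\sigma^{-4}N^{d/(d+2)}$ on $K_N$.

*Proof.* By (7),
$$N\sum_i\Delta_{x_i}F=\sum_i\int h\,\Delta\varphi_i+\frac1N\sum_i\int\frac{|\nabla\varphi_i|^2}{q}=ND+S,\qquad S:=\frac1{\sigma^2}\sum_i\mathbb E_i\big[r_i(Y)|Z|^2\big].$$
The vector field in (6) thus has divergence $-ND-\mathcal R$, with $\mathcal R=S+\eta\,\partial^2_\sigma F$. By (8), $-D=\eta^{-1}\frac d{dt}\log\sigma$. Liouville's formula gives (10).

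To bound $S$, consider a cell of diameter at most $\sigma$ that contains $n\ge1$ means. For $x_i$ in the cell, the inequality between the harmonic and arithmetic means gives
$$r_i\le\frac{\varphi_i}{\sum_{j\in\text{cell}}\varphi_j}\le\frac1{n^2}\sum_{j\in\text{cell}}\frac{\varphi_i}{\varphi_j}.$$
With $a=(x_i-x_j)/\sigma$, so that $|a|\le1$,
$$\mathbb E_i\Big[\frac{\varphi_i}{\varphi_j}(Y)\,|Z|^2\Big]=\mathbb E\big[e^{a\cdot Z+|a|^2/2}|Z|^2\big]=e^{|a|^2}(d+|a|^2)\le e(d+1).$$
Each cell therefore contributes at most $e(d+1)$ to $\sigma^2S$, however many means it contains.

The ball $B_r$ can be partitioned into at most $(1+4r/\sigma)^d$ such cells. At most $NM/r^2$ means lie outside it, and each contributes at most $d$. Taking $r=\sigma N^{1/(d+2)}$ and using $\sigma^2\le M$ gives $S\le C\sigma^{-4}N^{d/(d+2)}$.

Lastly, (7), (A1) and (5) give
$$\partial_\sigma^2F=\mathbb E[Z^\top\nabla^2h(Y)Z]+\sigma^{-2}\,\mathbb E\big[\mathbb E(|Z|^2-d\mid Y)^2\big]\le C(1+\sigma^{-2}).\qquad∎$$

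Formula (10) is useful as long as $\sigma$ stays away from zero. This is the case until the error is small.

**Proposition 3 (variance).** There is a constant $c_0$ such that $\sigma_t\ge c_0\sqrt\varepsilon$ for all $\varepsilon\in(0,1]$, $\theta_0\in\Omega_N$ and $t<\tau_\varepsilon(\theta_0)$.

*Proof.* Let $\Psi=\frac1N\sum_iV(x_i)-\eta^{-1}\log\sigma$. By (8) and (9),
$$\begin{aligned}\dot\Psi&=-\mathbb E\big[(\nabla V(x_J)+\nabla\log q(Y))\cdot\nabla h(Y)\big]\\&=-I+\mathbb E\big[(\nabla V(Y)-\nabla V(x_J))\cdot\nabla h(Y)\big]\ \le\ -I+L\sigma\sqrt{dI}.\end{aligned}$$
Put $s=\min(1/B,\ L^{-1}\sqrt{\varepsilon/d})$. Before time $\tau_\varepsilon$, the function $\Psi$ decreases whenever $\sigma\le s$.

Suppose that $\sigma_t<s$. Since $\sigma_0\ge s$, there is a last time $t_0<t$ at which $\sigma=s$, and $\Psi_t\le\Psi_{t_0}$. By (3) and Proposition 1, $|\frac1N\sum_iV(x_i)|\le C$ on $K_N$. Hence $\eta^{-1}\log(s/\sigma_t)\le2C$, which proves the claim. ∎

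## 5 Non-asymptotic analysis for the mixture

A trajectory with large error must spend most of a long time interval at points where the gradient is small. The following proposition shows that these points are rare.

**Proposition 4.** For each $p\ge1$ there are constants $C_p,\varepsilon_p$, depending also on $p$, with the following property. Let $\varepsilon\le\varepsilon_p$, $g=\exp(-C_p\,\ell^3/\varepsilon)$ and $N\ge1/g$. Then
$$\mathcal A=\{\theta\in K_N:\ \sigma\ge c_0\sqrt\varepsilon,\ \ I>\varepsilon,\ \ G\le g\}$$
satisfies $\mathrm{Vol}(\mathcal A)\le\varepsilon^{pN}$.

The proof is in Appendix A. The condition $I>\varepsilon$ prevents the entire function $\nabla U$ from being uniformly small, so the set on which it is small has small volume. The condition $G\le g$ forces half of the means into that set.

**Theorem 5 (global convergence).** Assume (A1) and (A2). There are constants $C,\varepsilon_0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Let
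$$T_\varepsilon=\exp\Big(\frac C\varepsilon\log^3\frac1\varepsilon\Big).$$
For every $N\ge T_\varepsilon$,
$$\mathrm{Vol}\{\theta_0\in\Omega_N:\ \tau_\varepsilon(\theta_0)>T_\varepsilon\}\le\varepsilon^N.$$
From every other $\theta_0\in\Omega_N$, we have $\mathrm{KL}(q_{\theta_t}|\pi)\le\varepsilon/(2\alpha)$ for all $t\ge T_\varepsilon$.

*Proof.* First let $T\ge1$ be arbitrary, and suppose that
$$N\ge(T/\varepsilon^2)^{(d+2)/2}.\tag{11}$$
The set $\mathcal E=\{\theta_0\in\Omega_N:\tau_\varepsilon>T\}$ is relatively open in $\Omega_N$, hence measurable. For $\theta_0\in\mathcal E$ and $t\le T$, Propositions 2 and 3 give
$$\int_0^t\mathcal R\,ds\le CT\varepsilon^{-2}N^{d/(d+2)}\le CN.$$
Consequently,
$$\det\nabla\Phi_t(\theta_0)\ge(c_0\sqrt\varepsilon/B)^{N/\eta}e^{-CN}\ge\varepsilon^{C_1N},\tag{12}$$
where the constant $C_1$ does not depend on $T$.

Now take $p=C_1+2$, take $g$ from Proposition 4, and set $T=2F_0/g^2$. For a suitable $C$, the number $T_\varepsilon$ exceeds the right side of (11), and hence both $T$ and $1/g$.

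By Proposition 1, $\int_0^TG^2dt\le F_0$. Thus $G\le g$ on a set of times of measure at least $T/2$. At these times, a trajectory started in $\mathcal E$ lies in $\mathcal A$. Fubini's theorem, the injectivity of $\Phi_t$ and (12) give
$$\frac T2\,\mathrm{Vol}(\mathcal E)\le\int_0^T\mathrm{Vol}\{\theta_0\in\mathcal E:\Phi_t(\theta_0)\in\mathcal A\}\,dt\le T\varepsilon^{-C_1N}\,\mathrm{Vol}(\mathcal A)\le T\varepsilon^{2N}.$$
So $\mathrm{Vol}(\mathcal E)\le2\varepsilon^{2N}\le\varepsilon^N$. The last assertion follows from (A2) at time $\tau_\varepsilon$ and the monotonicity of $F$. ∎

The theorem applies to every initial law whose density is at most exponential in $N$. In particular, it yields consistency under independent initialization.

**Corollary 6 (consistency).** Assume (A1) and (A2). Draw the means independently from a fixed sub-Gaussian law with bounded density. Draw $\sigma_0$ independently from a fixed bounded density with compact support in $(0,\infty)$. For all large $N$, with probability at least $1-2e^{-N}$,
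$$\mathrm{KL}(q_{\theta_t}|\pi)\le C\,\frac{(\log\log N)^3}{\log N}\qquad\text{for all }t\ge N.$$
Here $C$ may also depend on the two initial laws.

*Proof.* By Chernoff's bound, we may choose $B$ so that $\mathbb P(\theta_0\notin\Omega_N)\le e^{-N}$. The density of $\theta_0$ is at most $\kappa^N$ for some $\kappa$ independent of $N$. Let $\varepsilon=C(\log\log N)^3/\log N$, with $C$ from Theorem 5. For large $N$ we have $T_\varepsilon\le N$, and the exceptional set has probability at most $(\kappa\varepsilon)^N\le e^{-N}$. ∎

**Corollary 7 (gradient descent).** In the setting of Theorem 5, there is $\gamma_0>0$, depending also on $N$, $\varepsilon$ and $\pi$, such that the following holds for every step size $\gamma\le\gamma_0$. From each $\theta_0\in\Omega_N$ outside the exceptional set, the Euler scheme for (6) satisfies $F\le\varepsilon/\alpha$ at all iterations $n\ge T_\varepsilon/\gamma$.

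*Proof.* The function $F$ is smooth on a compact neighborhood of $K_N$. For small $\gamma$, the scheme therefore decreases $F$ and stays in $K_N$. As $\gamma\to0$, it converges to the flow uniformly over $\Omega_N\times[0,T_\varepsilon]$. Apply Theorem 5 and the uniform continuity of $F$ on $K_N$. ∎

**Remark 1.** An exceptional set is unavoidable, since means that start equal remain equal.

**Remark 2.** Avoidance of strict saddles (Lee et al., 2016) does not imply Theorem 5. In dimension one, take $N$ copies of the best single Gaussian. This is a critical point, so $D=0$. By (7), the Hessian vanishes on perturbations of the means that sum to zero. By permutation symmetry, these decouple from the two remaining directions, on which the Hessian is that of the single-Gaussian problem. The point is thus second-order stationary for every $N$, with an error that does not decrease with $N$.

## 6 A lower bound on the convergence time

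The exponential time in Theorem 5 is a property of the flow. A feature of $\pi$ at frequency $\omega$ enters the gradient with the factor $e^{-\sigma^2\omega^2/2}$, and the flow may have no other reason to reduce $\sigma$.

**Theorem 8.** Fix $d,\eta,B$. There is $c>0$ such that, for every small $\varepsilon$, some centered target with $\frac12\mathrm{Id}\preceq\nabla^2V\preceq\frac32\mathrm{Id}$ satisfies
$$\tau_\varepsilon(\theta_0)\ge e^{c/\varepsilon}\qquad\text{for all }N\ge1\text{ and all }\theta_0\in\Omega_N.$$

*Proof.* Let $\omega=1/(6\sqrt\varepsilon)$ and
$$V(y)=\frac{|y|^2}2+\frac{\cos(\omega y_1)}{2\omega^2}+\text{const}.$$
This potential is even and has the stated Hessian bounds. An $\alpha$-strongly convex potential satisfies (A2) (Bakry and Émery, 1985). So (A1) and (A2) hold with $L=3/2$ and $\alpha=1/2$, and Proposition 1 applies uniformly in $\omega$.

Writing $\nu=\mathcal N(0,\mathrm{Id})$, we have
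$$F=\mathrm{KL}(q|\nu)+P+\text{const},\qquad P=\frac{e^{-\sigma^2\omega^2/2}}{2\omega^2N}\sum_i\cos(\omega x_{i,1}).$$

*The variance stays large.* Let $\Xi=\frac1{2N}\sum_i|x_i|^2+\eta^{-1}(\sigma^2/2-\log\sigma)$. Then
$$\dot\Xi=-\sum_ix_i\cdot\nabla_{x_i}F-(\sigma-\sigma^{-1})\,\partial_\sigma F,$$
which is linear in $F$. By (4), $\mathbb E[x_J|Y]=Y+\sigma^2\nabla\log q(Y)$. Using (8) and (9) with target $\nu$, the term $\mathrm{KL}(q|\nu)$ contributes
$$-\mathbb E\Big[\big(x_J+(1-\sigma^2)\nabla\log q(Y)\big)\cdot\nabla\log\frac q\nu(Y)\Big]=-I(q|\nu)\le0.$$
On $K_N$, the term $P$ contributes at most $Ce^{-\sigma^2\omega^2/2}$.

We have $\Xi\le C_0$ on $\Omega_N$ for a constant $C_0$. As long as $\Xi\le C_0+1$, we have $\sigma\ge s_0:=e^{-\eta(C_0+1)}$, and so $\dot\Xi\le Ce^{-s_0^2\omega^2/2}$. It follows that $\sigma_t\ge s_0$ for all $t\le C^{-1}e^{s_0^2\omega^2/2}$.

*A large variance forces an error.* Integration by parts gives
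$$\mathbb E[\sin(\omega Y_1)\,\partial_1h(Y)]=-\frac1{4\omega}+\mathbb E\Big[Y_1\sin(\omega Y_1)-\omega\cos(\omega Y_1)+\frac{\cos(2\omega Y_1)}{4\omega}\Big].$$
If $\theta\in K_N$ and $\sigma\ge s_0$, the Gaussian characteristic function bounds the last expectation by $C\omega e^{-s_0^2\omega^2/2}$ in absolute value. For small $\varepsilon$, the Cauchy–Schwarz inequality then gives $\sqrt I\ge1/(5\omega)>\sqrt\varepsilon$. Hence $\tau_\varepsilon\ge C^{-1}e^{s_0^2/(72\varepsilon)}$. ∎

## 7 Conclusion

Training the common variance makes gradient-based mixture VI consistent for all smooth log-Sobolev targets. For wide mixtures, the logarithm of the worst-case time to reach Fisher information $\varepsilon$ lies between $c/\varepsilon$ and $C\log^3(1/\varepsilon)/\varepsilon$.

The result has several limits. The sharpness statement concerns time and Fisher information. We do not know whether our width, which is also exponential in $1/\varepsilon$, is necessary, or whether the KL rate is optimal. We have not tracked the dependence on the dimension. Corollary 7 uses exact gradients and gives no explicit step size. Learned weights and individual covariances are not covered. With individual covariances, the divergence of the flow contains fourth derivatives of $U$ at leading order in $N$, and the argument for (10) no longer applies.

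## A Proof of Proposition 4

### A.1 A small gradient localizes the means

Let $m(r)$ be the fraction of indices $i$ with $|x_i|>r$.

**Lemma 9.** Let $\varepsilon$ be small. There is a radius $R_1=C\ell$ such that $m(R_1)\le2\varepsilon^5$ whenever $\theta\in K_N$ and $G\le\varepsilon^5$.

*Proof.* Apply (2) and (A2) to $\mathcal N(x,\mathrm{Id})$. Its $W_2$ distance to $\pi$ is at least $|x|$, so
$$\alpha|x|\le\big(\mathbb E|\nabla V(x+Z)-Z|^2\big)^{1/2}\le|\nabla V(x)|+(L+1)\sqrt d.\tag{13}$$
Consider the vector field
$$\xi(x)=\min\big(1,(|x|-r)_+\big)\,\frac{\nabla V(x)}{\max(1,|\nabla V(x)|)}.$$
It vanishes on $B_r$, has norm at most one, and is $(L+1)$-Lipschitz. For $r$ larger than a constant, (13), (A1) and $\sigma^2\le M$ give
$$\mathbb E[\xi(x_J)\cdot\nabla V(Y)]\ge(\alpha r-C)\,m(r+1).\tag{14}$$
By (8), we also have $\mathbb E[\xi(x_J)\cdot\nabla h(Y)]\le G$. It remains to control the contribution of $\nabla\log q$.

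Let $J'$ be a conditionally independent copy of $J$ given $Y$, and let $Z'=(Y-x_{J'})/\sigma$. The pair $(J',Z')$ has the law of $(J,Z)$, so $\mathbb E[\xi(x_{J'})\cdot Z']=0$. By (4),
$$\mathbb E[\xi(x_J)\cdot\nabla\log q(Y)]=-\sigma^{-1}\,\mathbb E\big[(\xi(x_J)-\xi(x_{J'}))\cdot Z'\big].$$
The integrand vanishes outside an event of probability at most $2m(r)$, and $x_J-x_{J'}=\sigma(Z'-Z)$.

The variable $W=|Z'-Z||Z'|\le2(|Z|^2+|Z'|^2)$ has an exponential tail. So $\mathbb E[W\mathbf 1_{W>u}]\le\varepsilon^5$ for some $u=C\ell\ge1$, and
$$\big|\mathbb E[\xi(x_J)\cdot\nabla\log q(Y)]\big|\le(L+1)\big(2u\,m(r)+\varepsilon^5\big).$$
Since $\nabla V=\nabla h-\nabla\log q$, inequality (14) yields
$$(\alpha r-C)\,m(r+1)\le2(L+1)u\,m(r)+(L+2)\varepsilon^5.$$
Choose $r_0=O(\ell)$ so that (14) holds for $r\ge r_0$ and $\alpha r_0-C\ge4(L+2)u$. Then $m(r+1)\le\frac12(m(r)+\varepsilon^5)$ for all $r\ge r_0$. Hence $m(r_0+j)\le2^{-j}+\varepsilon^5$, and we take $j=\lceil5\ell/\log2\rceil$. ∎

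### A.2 A large error produces a nontrivial analytic function

For $R,\Lambda\ge1$, let $\mathcal H(R,\Lambda)$ be the set of entire functions $\psi$ on $\mathbb C^d$ such that
$$|\psi|\le1\ \text{ on the polydisc }\{z:\max_j|z_j|\le11R\},\qquad\max_{B_R}|\psi|\ge e^{-\Lambda}.$$

**Lemma 10.** Let $\varepsilon$ be small. There are $R=C\ell\ge R_1$ and $\Lambda=C\ell^2/\varepsilon$ with the following property. If $\theta\in K_N$, $\sigma\ge c_0\sqrt\varepsilon$, $I>\varepsilon$ and $G\le\varepsilon^5$, then some $\psi\in\mathcal H(R,\Lambda)$ satisfies
$$\frac1N\sum_j|\psi(x_j)|^2\le\frac{4G^2}\varepsilon.$$

*Proof.* Let $(H_\beta)$ be the Hermite polynomials, orthonormal for $\mathcal N(0,\mathrm{Id})$. For each $i$, expand
$$\nabla h(x_i+\sigma z)=\sum_\beta c_{i,\beta}H_\beta(z),\qquad c_{i,\beta}\in\mathbb R^d.$$
For an integer $k$ chosen below, put
$$a_i=\sum_{|\beta|\le k}|c_{i,\beta}|^2,\qquad b_i=\sum_\beta|c_{i,\beta}|^2=\mathbb E_i|\nabla h(Y)|^2,$$
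where $|\beta|$ is the total degree. Note that $\frac1N\sum_ib_i=I$.

*Step 1: distant means contribute little.* Since $g_i=\mathbb E_i\nabla h(Y)$,
$$b_i\le|g_i|^2+\mathbb E_i|\nabla h(Y)-\nabla V(x_i)|^2\le|g_i|^2+2L^2\sigma^2d+2\,\mathbb E_i|\nabla\log q(Y)|^2.$$
The Cauchy–Schwarz inequality, (5) and Lemma 9 give
$$\frac1N\sum_{|x_i|>R_1}b_i\le G^2+Cm(R_1)+C\sigma^{-2}\sqrt{m(R_1)}\le C\varepsilon^{3/2}\le\frac\varepsilon4.$$

*Step 2: high degrees contribute little.* A function $f=\sum f_\beta H_\beta$ in the corresponding Gaussian Sobolev space satisfies
$$\mathbb E|\nabla f(Z)|^2=\sum_\beta|\beta||f_\beta|^2,\qquad\mathbb E|\nabla^2f(Z)|^2=\sum_\beta|\beta|(|\beta|-1)|f_\beta|^2.$$
Apply the first identity to $\nabla V(x_i+\sigma\,\cdot)$ and the second to $\nabla\log q(x_i+\sigma\,\cdot)$. With (5), we obtain
$$\frac1N\sum_i(b_i-a_i)\le\frac{2\sigma^2L^2d}k+\frac{2\sigma^4\,\mathbb E|\nabla^3\log q(Y)|^2}{k^2}\le\frac Ck+\frac C{\varepsilon k^2}.$$
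Choose $k=\lceil C'/\varepsilon\rceil$ with $C'$ large enough that this is at most $\varepsilon/4$.

Steps 1 and 2 show that
$$\frac1N\sum_ia_i\mathbf 1_{|x_i|\le R_1}\ge I-\frac\varepsilon2>\frac{\varepsilon+I}4=\frac1N\sum_i\frac{\varepsilon+b_i}4.$$
So there is an index $i$ with $|x_i|\le R_1$ and $a_i>(\varepsilon+b_i)/4$. Fix it. Then $b_i\ge\varepsilon/4$ and $a_i/b_i\ge1/4$.

*Step 3: a lower bound at a real point.* The generating function $e^{z\cdot y-|z|^2/2}=\sum_\beta H_\beta(y)z^\beta/\sqrt{\beta!}$ gives, for real $z$,
$$\nabla U(x_i+\sigma z)=\sum_\beta c_{i,\beta}\frac{z^\beta}{\sqrt{\beta!}}.$$
By the Cauchy–Schwarz inequality, this series defines an entire function of norm at most $\sqrt{b_i}\,e^{|z|^2/2}$ on $\mathbb C^d$.

Since $a_i/b_i\ge1/4$, we can choose a coordinate $f$ of $b_i^{-1/2}\nabla U(x_i+\sigma\,\cdot)$ and a degree $n\le k$ such that the homogeneous part $Q(z)=\sum_{|\beta|=n}f_\beta z^\beta/\sqrt{\beta!}$ of $f$ satisfies
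$$\sum_{|\beta|=n}f_\beta^2\ge\frac1{4d(k+1)}.$$
Each monomial $z^\beta/\sqrt{\beta!}$ equals $H_\beta$ plus terms of lower degree. Therefore
$$\sum_{|\beta|=n}f_\beta^2\le\mathbb E\,Q(Z)^2\le\mathbb E|Z|^{2n}\max_{|v|=1}Q(v)^2\le(d+2k)^k\max_{|v|=1}Q(v)^2.$$
Thus $|Q(v)|\ge e^{-C\ell/\varepsilon}$ for some real unit vector $v$.

The number $Q(v)$ is a Taylor coefficient of $w\mapsto f(wv)$. Cauchy's estimate gives $\max_{|w|\le1}|f(wv)|\ge e^{-C\ell/\varepsilon}$, where $w$ is complex. Apply Lemma 11 to $e^{-13}f(wv)$ with $\lambda=1$. It provides a real $w_0\in[-1,1]$ with $|f(w_0v)|\ge e^{-C\ell/\varepsilon}$, for a larger $C$.

*Step 4: normalization.* Choose $R=C\ell\ge R_1+\sqrt M$, and set
$$\psi(x)=e^{-72dR^2/\sigma^2}f\Big(\frac{x-x_i}\sigma\Big).$$
On the polydisc, $|x-x_i|\le12R\sqrt d$, so $|\psi|\le1$. At the point $x_i+\sigma w_0v\in B_R$, we have $|\psi|\ge e^{-C\ell^2/\varepsilon}$, because $\sigma^2\ge c_0^2\varepsilon$. Finally, $|\psi(x_j)|^2\le|g_j|^2/b_i\le4|g_j|^2/\varepsilon$ for every $j$. ∎

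### A.3 The volume bound

Take $R$ and $\Lambda$ from Lemma 10, and set
$$\lambda=\varepsilon^{2p+1},\qquad\delta=(\lambda/30)^{4\Lambda}.$$
Then $\log(1/\delta)=O(p\,\ell^3/\varepsilon)$. We can therefore choose $C_p$ so that $g\le\min(\varepsilon^5,\ \delta\sqrt\varepsilon/8)$.

Let $\mathcal G\subset\mathcal H(R,\Lambda)$ be the net given by Lemma 12(b). For small $\varepsilon$, its cardinality satisfies
$$\log\#\mathcal G\le C\log^{d+1}(1/\delta)\le1/\delta\le N.$$

Let $\theta\in\mathcal A$. Lemma 10 provides $\psi\in\mathcal H(R,\Lambda)$ with $\frac1N\sum_j|\psi(x_j)|^2\le\delta^2/16$. By Markov's inequality, at most $N/4$ indices have $|\psi(x_j)|>\delta/2$. By Lemma 9, at most $N/4$ means lie outside $B_R$. Hence, for some $\tilde\psi\in\mathcal G$, at least $N/2$ means lie in
$$E_{\tilde\psi}=\{x\in B_R:\ |\tilde\psi(x)|\le\delta\}.$$
By Lemma 12(a), $\mathrm{Vol}(E_{\tilde\psi})\le CR^d\lambda\le1$.

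Fix $\tilde\psi$ and a set $\mathcal S$ of at least $N/2$ indices. Consider the configurations with $\sum_j|x_j|^2\le MN$ and $x_j\in E_{\tilde\psi}$ for all $j\in\mathcal S$. Their volume is at most
$$e^{MN}\int e^{-\sum_j|x_j|^2}\prod_{j\in\mathcal S}\mathbf 1_{E_{\tilde\psi}}(x_j)\,dx\le C^N(CR^d\lambda)^{N/2}.$$
Sum over at most $e^N$ functions and $2^N$ index sets, and integrate over $\sigma\le\sqrt M$. This gives
$$\mathrm{Vol}(\mathcal A)\le\big(C\ell^d\varepsilon^{2p+1}\big)^{N/2}\le\varepsilon^{pN}$$
for small $\varepsilon$, which proves Proposition 4. ∎

## B Auxiliary results

**Lemma 11.** Let $\psi$ be entire on $\mathbb C$, with $|\psi|\le1$ on $\{|w|\le5\}$ and $\max_{|w|\le1}|\psi(w)|\ge e^{-\Lambda}$, where $\Lambda\ge1$. Let $\lambda\in(0,1]$ and $\delta=(\lambda/30)^{4\Lambda}$. Then
$$E=\{w\in[-1,1]:\ |\psi(w)|\le\delta\}$$
has length less than $\lambda$.

*Proof.* Suppose not, and let $n=\lceil5\Lambda/2\rceil$. Then $n\le4\Lambda$ and $2^{-n}\le e^{-\Lambda}/2$.

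Let $w_0=\min E$. For $1\le j\le n$, let $w_j$ be the first point at which $E\cap[-1,w_j]$ has length $j\lambda/n$. These points belong to the closed set $E$ and satisfy $|w_i-w_j|\ge\lambda|i-j|/n$.

Let $P$ be the polynomial of degree at most $n$ that interpolates $\psi$ at these points. For $|w|\le1$, Lagrange's formula gives
$$|P(w)|\le\delta\sum_{j=0}^n\frac{(2n/\lambda)^n}{j!\,(n-j)!}\le\delta\Big(\frac{4e}\lambda\Big)^n\le\Big(\frac{4e}{30}\Big)^{4\Lambda}\le e^{-4\Lambda}.$$
Hermite's remainder formula gives
$$|\psi(w)-P(w)|=\bigg|\frac1{2\pi\mathrm i}\oint_{|\zeta|=5}\frac{\psi(\zeta)}{\zeta-w}\prod_{j=0}^n\frac{w-w_j}{\zeta-w_j}\,d\zeta\bigg|\le\frac54\,2^{-n-1}\le\frac{e^{-\Lambda}}2.$$
So $|\psi|<e^{-\Lambda}$ on the closed unit disc, a contradiction. ∎

**Lemma 12.** Let $R,\Lambda\ge1$, $\lambda\in(0,1]$ and $\delta=(\lambda/30)^{4\Lambda}$. The following hold with a constant $C$ depending only on $d$.

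(a) Every $\psi\in\mathcal H(R,\Lambda)$ satisfies $\mathrm{Vol}\{x\in B_R:|\psi(x)|\le\delta\}\le CR^d\lambda$.

(b) For the supremum norm on $B_R$, the class $\mathcal H(R,\Lambda)$ contains a $\delta/2$-net with at most $\exp(C\log^{d+1}(1/\delta))$ elements.

*Proof.* (a) Choose $y_0\in B_R$ with $|\psi(y_0)|\ge e^{-\Lambda}$. For each real unit vector $v$, Lemma 11 applies to $w\mapsto\psi(y_0+2Rwv)$. The set in question lies within distance $2R$ of $y_0$, so it meets each ray from $y_0$ in length at most $2R\lambda$. Integrate in polar coordinates around $y_0$.

(b) Write $\psi(x)=\sum_\beta u_\beta(x/R)^\beta$. Cauchy's estimates give $|u_\beta|\le11^{-|\beta|}$. Truncation at a degree $n=O(\log(1/\delta))$ changes $\psi$ by at most $\delta/8$ on $B_R$. Rounding the at most $(n+1)^d$ remaining coefficients to precision $\delta/(8(n+1)^d)$ changes it by at most $\delta/8$ more.

This produces at most $\exp(C\log^{d+1}(1/\delta))$ polynomials, and every member of the class is within $\delta/4$ of one of them. For each polynomial that is within $\delta/4$ of some member, select one such member. The selected functions form the required net. ∎
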